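# Optimal Overage of Combined Rollover and Shared Data Plans: A Sharp Exponent on a Chain of Users, Without Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rollover plan moves unused data across months, and a shared plan moves it across users. We determine how much overage remains when a wireless service provider (WSP) offers both. Each of $n$ users may keep up to $Q_r$ units of data and exchange up to $Q_s$ units per month with each neighbor. Usage is independent across users and months and sub-Gaussian with parameter $\sigma\le\min(Q_r,Q_s)$. When the quota equals the mean usage, we construct, for every connected network, a policy that uses no future information and has average overage
$$O\big(\sigma^2/(nQ_r)+\sigma e^{-cF^{2/3}}\big),\qquad F=Q_rQ_s/\sigma^2 .$$
On a chain of identically distributed users with variance of order $\sigma^2$, this is optimal up to constants (including $c$), even among policies that know the whole future. On such a chain, foresight is therefore worth only a constant factor in the rollover cap. For the equivalent problem of energy storage on a line, the exponent $1/2$ of linear-quadratic control had been proposed as optimal. The true exponent is $2/3$. The proof rests on a causal version of the Leighton–Shor matching bound.

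## 1 Introduction

Mobile users lose their leftover data in some months and pay overage charges in others. WSPs reduce this mismatch by letting users roll data over or share it. Wang and Duan [1] study when competing WSPs launch either kind of plan, and their equilibria are governed by how much the plan lowers the expected bill. They compute this reduction for one month of rollover and, separately, for a family of two. A WSP can also offer both features. One user's leftover can then reach another user in a later month, provided that it is routed before anyone knows where it will be needed. How much overage does such a plan remove, and how much is lost by not knowing future usage?

Shared plans are studied in [2], rollover rules in [3], and rollover with a trading market in [4]. The closest work to ours concerns power grids. On a chain, our model is the storage and transmission model of Kanoria, Montanari, Tse and Zhang [5]; a recent two-node version appears in [6]. With balanced supply and demand, [5] shows that either resource alone leaves a loss inversely proportional to its capacity. With both, their linear-quadratic controller achieves $\sigma e^{-\sqrt F}$, up to logarithmic factors that may also occur in the exponent. Table 1 of [5] lists this rate as optimal, with a lower bound that is conditional on a conjecture.

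A planner who knows the future faces a planar flow problem instead. Its cuts obey the $(\log)^{3/4}$ law of Leighton and Shor [7], developed further by Talagrand [8], Ding and Wirth [9], and Otto, Palmieri and Wagner [10]. This law points to the exponent $2/3$, and our lower bound follows from it. It does not supply a usable policy, because a flow obtained from cut bounds depends on all future usage. Our main contributions are as follows.

- *An online policy with exponent $2/3$:* For independent sub-Gaussian usage and caps of at least $\sigma$, Theorem 4.1 attains this exponent without foresight. It covers every connected network and allows heavy and light users.
- *Optimality on a chain:* In a balanced market, defined below, Theorem 4.2 matches this bound for every number of users. The conditional lower bound of [5] for the line with storage therefore fails.
- *Comparison of the plans:* On a long balanced chain, an overage of $\epsilon$ requires a cap of order at least $\sigma^2/\epsilon$ under either plan alone. Under the combined plan, the required product $Q_rQ_s$ is of order $\sigma^2\ln^{3/2}(\sigma/\epsilon)$.

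Several ingredients of the proof are borrowed. The space-time picture and the clipping of a virtual policy come from [5]. The chaining over polygonal paths follows [7], [8], [10]. Nonlinear corrections made one scale at a time go back to Uchiyama [11] and, for the divergence equation, to Bourgain and Brezis [12]. The new step is to obtain each correction from a dynamic program that looks only into the past.

Section 2 gives the model. Section 3 treats each plan alone, Section 4 treats the combined plan, and Section 5 concludes. The longer proofs are in the appendices.

## 2 System Model and Problem Formulation

The $n$ users are the vertices of a connected network, whose links indicate who may share with whom. A *chain* has the links $\{i,i+1\}$ for $1\le i<n$. As in [1], a user pays $P$ for a monthly quota $B$ and pays $p$ for each extra unit.

**Table 1. Key notation**

| Symbol | Meaning |
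|---|---|
| $u_i(t),\ \mu_i$ | usage of user $i$ in month $t$, and its mean |
| $\sigma$ | scale of the usage fluctuations |
| $Q_r,\ Q_s$ | rollover cap per user, monthly sharing cap per link |
| $F$ | $Q_rQ_s/\sigma^2$ |
| $O^{\rm on},\ O^{\rm cl}$ | least overage of online and of clairvoyant policies |

Throughout, the $u_i(t)$ are independent and satisfy
$$\mathbb E\,e^{a(u_i(t)-\mu_i)}\le e^{a^2\sigma^2/2}\qquad(a\in\mathbb R).\tag{1}$$
Usage in an interval of length $2\sigma$ satisfies (1).

We call the market *balanced* if the $u_i(t)$ are also identically distributed, with mean $B$ and variance $\vartheta\sigma^2>0$. For example, uniform usage on $[B-\sigma,B+\sigma]$ has $\vartheta=1/3$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that they may depend on $\vartheta$ in statements about balanced markets.

A policy chooses rollover balances $s_i(t)\in[0,Q_r]$, with $s_i(0)=0$, and transfers $f_{ij}(t)=-f_{ji}(t)\in[-Q_s,Q_s]$ along the links. User $i$ then buys the overage
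$$o_i(t)=\Big(u_i(t)-B+s_i(t)-s_i(t-1)+\sum_jf_{ij}(t)\Big)^+,\tag{2}$$
and any remaining surplus expires. The policy's average overage is
$$\limsup_{T\to\infty}\frac1{nT}\sum_{t\le T}\sum_i\mathbb E\,o_i(t).$$
A policy is *online* if its settlement for month $t$ depends only on usage up to month $t$. A *clairvoyant* policy may depend on all usage. The infima over the two classes are $O^{\rm on}\ge O^{\rm cl}$.

Persistent differences between heavy and light users cause the *static overage*
$$O_0(q)=\min_{|f_{ij}|\le q}\ \frac1n\sum_i\Big(\mu_i-B+\sum_jf_{ij}\Big)^+ .$$
Averaging (2) over time and using Jensen's inequality gives $O^{\rm cl}\ge O_0(Q_s)$. If every $\mu_i\le B$, then $O_0=0$.

**Remark 2.1.** On a chain with $Q_r+2Q_s\le B$, a user can fund all outgoing transfers and the new balance from the fresh quota. Every unit of data then moves by at most one link or one month.

## 3 Overage for Rollover or Shared Data Alone

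Let $\mathcal R$ be a finite set of user-months. Suppose that $b_r$ month-to-month steps and $b_s$ monthly links cross its boundary. Summing (2) gives, for every policy,
$$\sum_{\mathcal R}o_i(t)\ \ge\ \sum_{\mathcal R}\big(u_i(t)-B\big)-b_rQ_r-b_sQ_s .\tag{3}$$
The following benchmarks are of the kind found in [5].

**Proposition 3.1.** *In a balanced market:*

1. *If $Q_r\ge\sigma$, then $O^{\rm cl}\ge c\sigma^2/(nQ_r)$ for every network and every $Q_s$.*
2. *If $Q_r\ge\sigma$ and $Q_s=0$, then $O^{\rm cl}\ge c\sigma^2/Q_r$.*
3. *On a chain, if $Q_s\ge\sigma$ and $Q_r=0$, then $O^{\rm cl}\ge c\sigma^2/Q_s$.*

**Proof:** Take $\sigma=1$. A sum of $k$ centered usages has variance $\vartheta k$ and fourth moment at most $Ck^2$. By Hölder's inequality, its positive part has mean at least $c\sqrt k$.

For part 1, apply (3) to all users during $\lceil CnQ_r^2\rceil$ consecutive months. Each such period has expected overage at least $nQ_r$. Part 2 is part 1 applied to each user separately.

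For part 3, apply (3) to $k=\lceil CQ_s^2\rceil$ consecutive users in one month. Each such group has expected overage at least $Q_s$. If $n<k$, use the whole chain, which gives $c/\sqrt n$ per user. ∎

## 4 Optimal Overage for the Combined Data Plan

**Theorem 4.1.** *Suppose that usage is independent and satisfies (1), and that $Q_r,Q_s\ge\sigma$. On every connected network,*
$$O^{\rm on}\ \le\ O_0(Q_s/2)+\frac{2\sigma^2}{nQ_r}+C\sigma\exp\!\big(-cF^{2/3}\big).$$

**Theorem 4.2.** *In a balanced market on a chain, with $Q_r,Q_s\ge\sigma$,*
$$O^{\rm cl}\ \ge\ c\,\frac{\sigma^2}{nQ_r}+c\,\sigma\exp\!\big(-CF^{2/3}\big).$$

The proofs are in Appendices C and D. For sufficiently long balanced chains and large $F$, both $\ln(\sigma/O^{\rm on})$ and $\ln(\sigma/O^{\rm cl})$ are therefore of order $F^{2/3}$. Cutting the infinite line of [5] into long chains gives a loss of $C\sigma e^{-cF^{2/3}}$ in that model, with no capacity violation.

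### 4.1 Construction of the Online Policy

We work in the plane, where $y_1$ is position and $y_2$ is time. A policy becomes a vector field whose divergence is the random surplus. Its horizontal component represents sharing, and its vertical component represents rollover.

A *noise* is a locally bounded random function $\xi$ on $\mathbb R^2$ such that
$$\mathbb E\exp\Big(\int f\xi\Big)\le e^{\|f\|_2^2/2}$$
for all compactly supported $f\in L^2$. It has *memory* $\beta$ if its restrictions to time intervals more than $\beta$ apart are mutually independent. A field is *causal* if its value at $y$ depends only on $\xi$ at times up to $y_2$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_4$ for the $\ell^4$ norm on $\mathbb R^2$, and $\nabla^\perp=(-\partial_2,\partial_1)$. We use the sub-Gaussian norm $\|X\|_\psi=\inf\{a>0:\mathbb Ee^{|X|^2/a^2}\le2\}$. For a noise, $\|\int f\xi\|_\psi\le C\|f\|_2$.

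Fix a smooth probability density $\varphi$ supported in $[-1,1]\times[1,2]$, and put $\varphi_r=r^{-2}\varphi(\cdot/r)$. For a compactly supported probability density $\pi$, define
$$(\Psi_\pi*\xi)(y)=\int\pi(y')\,y'\int_0^1\xi(y-ay')\,da\,dy' .$$
This field moves each unit of surplus along a straight segment with displacement law $\pi$. Hence $\operatorname{div}(\Psi_\pi*\xi)=\xi-\pi*\xi$.

Let $N$ be large, let $L=\sqrt N$, and let $R$ be the largest power of two not exceeding $N^{1/30}$. The causal field
$$V=\varphi*\Psi_{\varphi_R}*\xi$$
handles the fluctuations at scales between $1$ and $R$.

We must combine such fields over all scales up to $e^N$. Informally, adding them directly gives a field of variance $N$, which needs capacity of order $N$ to fail with probability $e^{-N}$. We instead correct each field by a divergence-free term, so that it moves the running sum almost along the boundary of a convex set. That set is the $\ell^4$ ball. Its curvature vanishes where its tangent is horizontal, which is where causality restricts the corrections most.

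**Lemma 4.1.** *There is an absolute constant $\theta\in(0,1)$ such that the following holds for large $N$, with $K=N^{3/4}/\theta$. For every noise $\xi$ and every $z$ with $\|z\|_4=1$, there is a locally Lipschitz random function $H^z$ with these properties:*

1. *$H^z(y)$ is determined by $\xi$ on $[y_1-3LR,\,y_1+3LR]\times[y_2-3LR,\,y_2-\frac12]$, and is zero if $\xi$ vanishes there.*
2. *$\|H^z(y)\|_\psi\le N$.*
3. *For almost every $y$,*
$$\mathbb E\exp\Big(N\Big(\Big\|z+\frac{V(y)+\nabla^\perp H^z(y)}K\Big\|_4-1\Big)\Big)\le N^C .$$

The proof is in Appendix A. Each band of scales thus costs a factor $N^C$, and there are only $O(N/\ln N)$ bands.

Given $0<r\le e^N$, let $M\ge0$ be the least integer with $rR^{-M}\le R$. For $0\le b\le M+1$, put
$$r_b=rR^{\,b-M-1},\qquad \Pi_b=\varphi_{r_0}*\cdots*\varphi_{r_b}.$$

**Proposition 4.1.** *Let $N$ be large, and let $\xi$ be a noise with memory at most $N^2$. There is a smooth causal field $J$ such that*
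$$\operatorname{div}J=(\Pi_1-\Pi_{M+1})*\xi,\qquad \mathbb E\big(|J(y)|-CN^{3/4}\big)^+\le e^{-N}\quad\text{for all }y.$$
*If $\xi$ vanishes outside a vertical strip, then $J$ vanishes at distance more than $4Lr$ from that strip.*

This is the causal version of the Leighton–Shor bound, and it is proved in Appendix B. Theorem 4.1 follows by taking $N^{3/4}$ proportional to $\sqrt F$.

### 4.2 Implications for the WSP

The next corollary follows directly by comparing the bounds in Theorems 4.1 and 4.2.

**Corollary 4.1.** *Consider a balanced market on a chain, with $Q_r,Q_s\ge\sigma$.*

1. *For every $n$, we have $O^{\rm on}(CQ_r,Q_s)\le O^{\rm cl}(Q_r,Q_s)$.*
2. *Let $0<\epsilon\le c\sigma$ and $n\ge4\sigma/\epsilon$. For $O^{\rm on}\le\epsilon$, it is sufficient that $F\ge C\ln^{3/2}(\sigma/\epsilon)$ and necessary that $F\ge c\ln^{3/2}(\sigma/\epsilon)$.*

Part 1 says that a constant multiple of the rollover cap replaces a perfect forecast. Part 2, together with Proposition 3.1, shows that the two features are strong complements. A WSP that offers one feature keeps overage revenue at least inversely proportional to its cap. On a long chain, an efficiently operated combined plan leaves only $p\sigma e^{-\Theta(F^{2/3})}$ per user and month. This remaining revenue is what the WSP weighs against market share in a launch decision such as that of [1].

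## 5 Conclusion

We determined the overage of combined rollover and sharing on a balanced chain, up to constants, for all group sizes and all caps of at least $\sigma$. The exponent is $2/3$ with or without knowledge of future usage. The upper bound holds on every connected network.

Our policy is centralized and its constants are very large, so the result is a performance limit rather than a practical billing rule. We do not determine the constant in the exponent, or whether a local rule attains the same rate. Correlated usage, and usage that responds to the plan, also remain to be studied.

## Appendix A: Proof of Lemma 4.1

Let $g=(z_1^3,z_2^3)$, so that $\frac12\le|g|\le1$. Put $\nu=g/|g|$, and choose a unit vector $\tau\perp\nu$ with $\tau_2\ge0$. Then $\tau_2=|\nu_1|\ge|z_1|^3$. We use the coordinates $y=Lx\,\tau+v\,\nu$.

**Step 1: a linear correction.** Write $V_\nu=V\cdot\nu$ and $V_\tau=V\cdot\tau$, and define
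$$A(y)=\frac1{\sqrt L}\int_0^LV_\nu(y-a\tau)\,da,\qquad h(y)=\int_0^L\Big(1-\frac aL\Big)V_\nu(y-a\tau)\,da,\qquad D=\frac{V_\tau+\partial_\nu h}{\sqrt L}.$$
Integration by parts gives $\partial_\tau h=V_\nu-A/\sqrt L$.

With $G(y)=y\varphi(y)$, the Fourier multiplier of $\Psi_{\varphi_R}$ is $\int_0^R\widehat G(ak)\,da$. The multiplier of $V$ is therefore bounded by
$$C\min(R,|k|^{-1})(1+|k|)^{-5}.$$
Averaging over a length $\ell$ along $\tau$ has a multiplier bounded by $1$, whose squared modulus has integral $2\pi/\ell$ in $k_\tau$. For the weighted integral defining $h$, the corresponding integral is at most $2\pi L$. Also $\int\min(R,|k_\nu|^{-1})^2dk_\nu=4R$. Plancherel's theorem now gives, at every point,
$$\|V\|_\psi\le CR,\quad\|D\|_\psi\le C,\quad\|h\|_\psi\le C\sqrt{LR},\quad\|\nabla_y^jA\|_\psi\le C\sqrt R\ \ (0\le j\le3),\quad\|\bar A\|_\psi\le C,\tag{4}$$
where $\bar A(x,v)=R^{-1}\int_0^RA(x-t,v)\,dt$.

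The multiplier of $\partial_vA$ is bounded by $C\sqrt L$, and $dy=L\,dx\,dv$. Hence, for compactly supported $f\in L^2$,
$$\mathbb E\exp\Big(\iint f\,\partial_vA\,dx\,dv\Big)\le\exp\Big(C_1\iint f^2\,dx\,dv\Big).\tag{5}$$

Put $\Gamma=R^2$, $\Lambda=4R^3$ and $\kappa=2(C_1+2)$. For a given $(x,v)$, let $\mathcal E$ be the event that $|A|\le\Gamma$ and $|\partial_vA|\le\Gamma$ throughout
$$[x-R,\,x]\times[v-\Lambda R-1,\,v+\Lambda R+1].$$
In the $y$ coordinates, at most $N$ unit squares cover this rectangle. On a unit square, $\sup|f|\le C\int(|f|+|\nabla f|+|\nabla^2f|)$. So (4) yields
$$\mathbb P(\mathcal E^c)\le4Ne^{-cR^3}.\tag{6}$$

**Step 2: a bound over all paths.** Let $I(\gamma)=\int_0^RA(x-t,\gamma(t))\,dt$. We claim that there is a random variable $X\ge0$ with $\mathbb Ee^X\le2$ such that, on $\mathcal E$,
$$I(\gamma)-\kappa\int_0^R\gamma'^2\ \le\ R\,(\bar A+C\ln R+2X)\tag{7}$$
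for all paths with $\gamma(0)=v$ and $|\gamma'|\le\Lambda$.

By translation, take $v=0$. For $i\ge0$, let $\delta_i=R2^{-i}$, and let $\hat\gamma_i$ interpolate $\gamma$ linearly at the multiples of $\delta_i$. Obtain $\gamma_i$ by rounding these node values down to multiples of $\delta_i$. Put $\hat\gamma_{-1}=\gamma_{-1}=0$. The functions $\hat\gamma_i'-\hat\gamma_{i-1}'$ are orthogonal, so their squared $L^2$ norms $E_i$ sum to at most $\int\gamma'^2$.

For $1\le l\le2^i$, put
$$k_{i,l}=\frac{(\gamma_i-\gamma_{i-1})(l\delta_i)}{\delta_i},\qquad d_{i,l}=\frac{(\hat\gamma_i-\hat\gamma_{i-1})(l\delta_i)}{\delta_i}.$$
Then $k_{i,l}$ is an integer, $|k_{i,l}-d_{i,l}|\le2$, and $\delta_i\sum_ld_{i,l}^2\le E_i$. With $n_i=\sum_l(1+|k_{i,l}|)$, we obtain
$$\delta_in_i\le4R+E_i,\qquad\int|\gamma_i-\gamma_{i-1}|\le\delta_i^2n_i .$$

The integer array $(k_{j,l})_{j\le i}$ determines $\gamma_i$ and $\gamma_{i-1}$. The difference $\Delta_i=I(\gamma_i)-I(\gamma_{i-1})$ is a signed integral of $\partial_vA$ over the region between these two paths. By (5), $\mathbb Ee^{\Delta_i/\delta_i}\le e^{C_1n_i}$ for each fixed array. Put $m_i=n_0+\dots+n_i$ and
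$$\mathcal Z=\sum_{i\ge0}\ \sum_{(k_{j,l})_{j\le i}}\exp\big(\Delta_i/\delta_i-C_1n_i-2m_i\big).$$
Since $\sum_{k\in\mathbb Z}e^{-2(1+|k|)}<\frac12$, we have $\mathbb E\mathcal Z\le1$.

Let $X=\ln\max(1,\mathcal Z)$. Then $\Delta_i\le\delta_i\big((C_1+2)m_i+X\big)$ for all arrays simultaneously. We sum over $i\le q$ and use $\sum_{i\le q}\delta_im_i\le2\sum_{i\le q}\delta_in_i$. This gives
$$I(\gamma_q)-I(0)\le\kappa\Big(\int\gamma'^2+4R(q+1)\Big)+2RX .$$
Choose $q\le C\ln R$ with $(\Lambda+1)\delta_q\le1/\Gamma$. Then $|\gamma-\gamma_q|\le1/\Gamma$, so $|I(\gamma)-I(\gamma_q)|\le R$ on $\mathcal E$. Since $I(0)=R\bar A$, this proves (7).

**Step 3: a causal nonlinear correction.** Let $[\cdot]_\Gamma$ denote clipping to $[-\Gamma,\Gamma]$, and set
$$\tilde A(x,v)=\min_{v'}\big\{[A(x,v')]_\Gamma+4\Gamma|v-v'|\big\}.$$
Only points with $|v-v'|\le\frac12$ matter in this minimum. The function $\tilde A$ is continuous, bounded by $\Gamma$, and $4\Gamma$-Lipschitz in $v$. On $\mathcal E$, it equals $A$ along every path in (7).

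Call $\tau$ *steep* if $\tau_2\ge\Lambda/L$, and *flat* otherwise. Put $\chi=1$ in the steep case and $\chi=0$ in the flat case. Define the value functions
$$\Theta_w(x,v)=\max_{\gamma(0)=v,\ |\gamma'|\le\chi\Lambda}\ \int_0^w\big(\tilde A(x-t,\gamma(t))-\kappa\gamma'(t)^2\big)\,dt,\qquad\Theta=\frac1R\int_0^R\Theta_w\,dw .$$
For $w\le R$, translating paths shows that $\Theta_w$ is $\Lambda$-Lipschitz in $v$. Extending or truncating paths at either end gives
$$|\Theta_{w+\delta}-\Theta_w|\le\Gamma\delta,\qquad|\Theta_{w+\delta}(x+\delta,v)-\Theta_w(x,v)|\le(\Gamma+\Lambda^2)\delta .$$
Thus $\Theta$ is Lipschitz, with
$$|\Theta|\le\Gamma R,\qquad|\partial_v\Theta|\le\Lambda,\qquad|\partial_x\Theta|\le2\Lambda^2.\tag{8}$$

Starting a path with a segment of slope $a$, where $|a|\le\chi\Lambda$, shows that
$$\Theta_{w+\delta}(x+\delta,v)\ge\delta\big(\tilde A(x,v)-\kappa a^2\big)+\Theta_w(x,v+a\delta)+o(\delta),$$
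uniformly in $w$. Average over $w\in[0,R]$, let $\delta\downarrow0$, and take $a=\chi\,\partial_v\Theta/(2\kappa)$. At every point where $\Theta$ is differentiable, we get
$$\tilde A-\partial_x\Theta+\frac{\chi}{4\kappa}(\partial_v\Theta)^2\le\frac{\Theta_R}R.\tag{9}$$

Let $H^z=\pm(h+\sqrt L\,\Theta)$, with the sign chosen so that $\nabla^\perp H^z=(\tau\partial_\nu-\nu\partial_\tau)(h+\sqrt L\,\Theta)$.

A point of an admissible path has time coordinate at most $y_2-Lt\tau_2+\chi\Lambda t\le y_2$. Forming $\tilde A$ looks ahead by at most $\frac12$. The functions $A$ and $h$ use $V$ at no later time, and $V$ uses only noise that is at least one time unit old. The total range of dependence is at most $LR+\Lambda R+L+CR\le3LR$, and zero noise gives $H^z=0$. This proves property 1. Property 2 follows from (4) and (8).

**Step 4: the exponential moment.** The vector $W=(V+\nabla^\perp H^z)/K$ splits as $W'+W''$, where
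$$W'=\frac{\theta(A-\partial_x\Theta)}N\,\nu+\frac{\theta D}{\sqrt N}\,\tau,\qquad W''=\frac{\theta\,\partial_v\Theta}{\sqrt N}\,\tau .$$
Put $\omega(W)=z_1^2W_1^2+z_2^2W_2^2+\min(|W|^2,|W|^4)$. Then
$$\|z+W\|_4-1\le g\cdot W+2\omega(W).$$
For $|W|\le1$, this follows from $a^{1/4}\le1+(a-1)/4$ and $(a+b)^4\le a^4+4a^3b+8a^2b^2+3b^4$. For $|W|\ge1$, it follows from the triangle inequality.

We also have $\omega(W)\le16\big(\omega(W')+\omega(W'')\big)$ and $\omega\le2|\cdot|^2$. By (8),
$$N\omega(W')\le2\theta^2(D^2+2A^2/N+1).$$
In the steep case, $N\omega(W'')\le2\theta^2(\partial_v\Theta)^2$. In the flat case, both $z_1^2$ and $\tau_2^2$ are at most $(\Lambda/L)^{2/3}$, so
$$N\omega(W'')\le2\Lambda^2(\Lambda/L)^{2/3}+\Lambda^4/N\le CR^8N^{-1/3}+CR^{12}/N\le1 .$$

Now $Ng\cdot W=\theta|g|(A-\partial_x\Theta)$. If $\theta\le1/(512\kappa)$, the quadratic term in (9) absorbs the steep-case contribution $64\theta^2(\partial_v\Theta)^2$. In both cases,
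$$N(\|z+W\|_4-1)\le\theta|A-\tilde A|+\theta(\Theta_R/R)^++C\theta^2(D^2+A^2/N)+C.\tag{10}$$
By Fubini's theorem, (10) holds almost surely for almost every $y$.

On $\mathcal E$, the first term on the right vanishes, and (7) bounds the second by $\theta(|\bar A|+C\ln R+2X)$. For a small absolute $\theta$, Hölder's inequality and (4) bound the contribution of $\mathcal E$ to the exponential moment by $N^C$.

On $\mathcal E^c$, the first two terms sum to at most $|A|+2\Gamma$. By Hölder's inequality, (4) and (6), this event contributes at most
$$Ce^{2R^2+CR}\big(4Ne^{-cR^3}\big)^{1/3}\le1 .$$
This proves property 3. ∎

## Appendix B: Proof of Proposition 4.1

If $M=0$, take $J=0$. Otherwise $r_1>1$ and $M\le N/\ln R\le CN/\ln N$.

**Step 1: the bands.** For $1\le b\le M$, the function $r_b\,\xi(r_b\,\cdot)$ is a noise. Apply Lemma 4.1 to it, and from the resulting $V$ and $H^z$ form
$$V_b=\Pi_{b-1}*V(\cdot/r_b),\qquad H_b^z=\Pi_{b-1}*\big(r_bH^z(\cdot/r_b)\big),\qquad W_b^z=\frac{V_b+\nabla^\perp H_b^z}K .$$
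These fields are smooth, and $\operatorname{div}V_b=(\Pi_b-\Pi_{b+1})*\xi$. Their values at $y$ depend only on the noise within horizontal distance $4Lr$ of $y$ and at times in
$$[\,y_2-Nr_b,\ y_2-r_b/2\,].\tag{11}$$
They vanish if that noise does. Since $\|\nabla^j\Pi_{b-1}\|_1\le C(R/r_b)^j$, we have
$$\|\nabla^jV_b\|_\psi\le N^2r_b^{-j},\qquad\|\nabla^jH_b^z\|_\psi\le N^2r_b^{1-j}\qquad(0\le j\le2).\tag{12}$$

Let $\mathcal N$ be a centrally symmetric $1/N$-net of the $\ell^4$ unit circle, with at most $CN$ points. Put
$$Y_b(y)=\max_{z\in\mathcal N}\big(\|z+W_b^z(y)\|_4-1\big)^+ .$$
Lemma 4.1, Jensen's inequality and a sum over $\mathcal N$ give $\mathbb Ee^{NY_b(y)}\le N^C$ for every $y$.

Split the indices $b$ into their residue classes modulo $400$. For large $N$ we have $R^{400}\ge N^{12}$. Within one class, the intervals (11) are therefore more than $N^2$ apart, and the variables $Y_b(y)$ are independent. Hence
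$$\mathbb E\exp\Big(N\sum_{b\text{ in the class}}Y_b(y)\Big)\le N^{CM}\le e^{CN}.\tag{13}$$

**Step 2: combining the bands of one class.** Let $\Phi(\zeta)=\max(\|\zeta\|_4,1)$. There are measurable probability weights $\lambda_z(\zeta)$ on $\mathcal N$ with
$$\Big\|\zeta-\sum_z\lambda_z(\zeta)\,z\Big\|_4\le\Phi(\zeta)-1+\frac1N .\tag{14}$$
Indeed, take a net point $z$ nearest to the direction of $\zeta$ (any net point if $\zeta=0$), and give $\pm z$ the weights $\frac12\big(1\pm\min(\|\zeta\|_4,1)\big)$.

Start from the field $Z=0$, and process the indices of the class in decreasing order. At index $b$, put $\ell=N^6r_b$ and replace $Z$ by
$$Z'=Z+\frac1K\Big(V_b+\nabla^\perp\sum_zw_zH_b^z\Big),\qquad w_z=\varphi_\ell*\lambda_z(Z).$$
The $w_z$ are smooth causal probability weights, with $|\nabla^jw_z|\le C\ell^{-j}$ for $j\le2$. So $Z'$ is smooth and causal. Write
$$Z'=\Big(Z-\sum_zw_zz\Big)+\sum_zw_z\,(z+W_b^z)+\frac1K\sum_zH_b^z\,\nabla^\perp w_z .$$
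Apply (14) at the points $y-y'$ and average against $\varphi_\ell(y')$. Since $\Phi$ is $1$-Lipschitz, we get
$$\Phi(Z'(y))\le\Phi(Z(y))+\frac1N+Y_b(y)+e_b(y),\tag{15}$$
where
$$e_b(y)=2\int\varphi_\ell(y')\,|Z(y)-Z(y-y')|\,dy'+\sum_z|H_b^z(y)|\,|\nabla w_z(y)| .$$

By (12), each update satisfies $\|\nabla(Z'-Z)\|_\psi\le CN^3/r_b$. Just before index $b$, the field $Z$ consists of updates with indices at least $b+400$. Thus $\|\nabla Z\|_\psi\le CN^{-9}/r_b$, and
$$\|e_b(y)\|_\psi\le C\ell N^{-9}/r_b+CN^3r_b/\ell\le CN^{-3}.$$

Sum (15) over the at most $N$ indices of the class. By (13) and the Cauchy–Schwarz inequality, the final field satisfies $\mathbb Ee^{N\Phi(Z(y))/2}\le e^{CN}$. For a sufficiently large constant $C$, it follows that
$$\mathbb E\big(|Z(y)|-C\big)^+\le e^{-2N}.$$

**Step 3: summing the classes.** Let $J$ be $K$ times the sum of the $400$ final fields. The corrections are divergence-free, so $\operatorname{div}J=\sum_b\operatorname{div}V_b$, which telescopes to $(\Pi_1-\Pi_{M+1})*\xi$. The tail bound follows because $400Ke^{-2N}\le e^{-N}$. The support statement is inherited from $V_b$ and $H_b^z$. ∎

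## Appendix C: Proof of Theorem 4.1

Take $\sigma=1$. Use half of each link's capacity for constant transfers that attain $O_0(Q_s/2)$.

Number the users in depth-first order of a spanning tree. The tree paths joining cyclically consecutive users use each tree link twice. The remaining capacity therefore implements a ring with sharing cap $Q_s/4$.

Put $\xi_{i,t}=\mu_i-u_i(t)$, and let $f_i(t)$ denote the ring transfer from $i$ to $i+1$. By (2), it suffices to find an online policy for which the long-run average of
$$\mathbb E\,\big|s_i(t)-s_i(t-1)+f_i(t)-f_{i-1}(t)-\xi_{i,t}\big|\tag{16}$$
is at most $2/(nQ_r)+Ce^{-cF^{2/3}}$. For bounded $F$, taking $s=f=0$ suffices. So assume that $F$ is large, and let $N=c_0F^{2/3}$ for a small absolute constant $c_0$.

**Step 1: from fields to balances and transfers.** Choose $\alpha,\beta$ with $\min(\alpha,\beta)=1$ and $\alpha/\beta=Q_r/Q_s$, and put $a=\sqrt{\alpha\beta}$. Then
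$$\alpha,\beta\le F\le N^2,\qquad\alpha/a=Q_r/\sqrt F,\qquad\beta/a=Q_s/\sqrt F .$$
For $(i,t)\in\mathbb Z^2$, consider the cell $((i-1)\alpha,i\alpha]\times((t-1)\beta,t\beta]$. Let $\xi$ equal $\xi_{i,t}/a$ on this cell, where $\xi_{i,t}=0$ unless $1\le i\le n$ and $t\ge1$. By (1) and the Cauchy–Schwarz inequality, $\xi$ is a noise with memory $\beta$.

Apply Proposition 4.1 with $r=\min(n\alpha/L,\,e^N)$, and write $\Pi=\Pi_{M+1}$. The causal field $J^*=J+\Psi_{\Pi_1}*\xi$ has divergence $\xi-\Pi*\xi$.

Let $\hat s_i(t)$ and $\hat f_i(t)$ be the fluxes of $J^*/a$ through the top side and the right side of cell $(i,t)$. Let $\rho_i(t)$ be the integral of $\Pi*\xi/a$ over the cell. These quantities depend only on usage up to month $t$, and
$$\hat s_i(t)-\hat s_i(t-1)+\hat f_i(t)-\hat f_{i-1}(t)=\xi_{i,t}-\rho_i(t).\tag{17}$$

The flux of $\Psi_{\Pi_1}*\xi$ through a side has the form $\int f\xi$. Here $f(y)$ is the signed probability that the random segment starting at $y$ crosses that side. So $|f|\le1$, and $f$ vanishes at distance more than $CR$ from the side. Every side has length at least $1$, so this flux per unit length has $\psi$-norm at most $CR$.

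Combining this with Proposition 4.1, the flux $X$ of $J^*$ per unit length satisfies $\mathbb E(|X|-CN^{3/4})^+\le2e^{-N}$. Choose $c_0$ so that $CN^{3/4}\le\sqrt F/100$.

The quantities $\hat s_i,\hat f_i,\rho_i$ vanish unless $-4n\le i\le5n$. Sum each of them over the residue classes of $i$ modulo $n$, and keep the same notation. Each sum has at most ten nonzero terms. Then (17) holds on the ring, and
$$\mathbb E\big(|\hat s_i(t)|-Q_r/10\big)^++\mathbb E\big(|\hat f_i(t)|-Q_s/10\big)^+\le CFe^{-N}.\tag{18}$$

**Step 2: the residual.** If $r=e^N$, then $\mathbb E|\rho_i(t)|\le Ca\|\Pi\|_2\le CFe^{-N}$, and we pass to Step 3.

Suppose instead that $r=n\alpha/L$. Let $\bar\rho(t)$ and $\bar\xi(t)$ be the averages of $\rho_i(t)$ and $\xi_{i,t}$ over the $n$ users. Add the transfer
$$f_i'(t)=\sum_{j=1}^i\big(\rho_j(t)-\bar\rho(t)\big)$$
to $\hat f_i(t)$. This replaces $\rho_i(t)$ by $\bar\rho(t)$ in (17).

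The quantity $af'_i(t)$ is the integral of $\Pi*\xi$ over the time strip of month $t$, against a weight bounded by $1$. The time marginal of $\Pi$ has $L^2$ norm at most $C/\sqrt r$, and $\xi$ is supported in a vertical strip of width $n\alpha$. Young's inequality in the time variable gives
$$\|f_i'(t)\|_\psi\le C\frac\beta a\sqrt{\frac{n\alpha}r}=CQ_s\sqrt{L/F}.$$
Since $F/L=c_0^{-3/2}N$, a small $c_0$ ensures that
$$\mathbb E\big(|f_i'(t)|-Q_s/10\big)^+\le CFe^{-N}.\tag{19}$$

The kernel $\Pi$ moves mass forward in time. Hence $\bar\rho(t)=\sum_{k\ge0}\pi_k\,\bar\xi(t-k)$ for a deterministic probability vector $(\pi_k)$.

Let $s^\circ(t)=0$ for $t\le0$. For $t\ge1$, let $s^\circ(t)$ be $s^\circ(t-1)+\bar\xi(t)$ clipped to $[-Q_r/4,Q_r/4]$. Put $\rho^\circ(t)=s^\circ(t-1)+\bar\xi(t)-s^\circ(t)$. Then
$$\big(s^\circ(t-1)+\bar\xi(t)\big)^2\ge s^\circ(t)^2+\tfrac12Q_r|\rho^\circ(t)| .$$
Take expectations and sum over $t$. Since $\bar\xi(t)$ is centered, independent of $s^\circ(t-1)$, and has variance at most $1/n$, we obtain
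$$\sum_{t\le T}\mathbb E|\rho^\circ(t)|\le\frac{2T}{nQ_r}.$$
Add $\sum_k\pi_ks^\circ(t-k)$ to every $\hat s_i(t)$. The residual in (17) becomes $\sum_k\pi_k\rho^\circ(t-k)$, whose expected absolute value has time average at most $2/(nQ_r)$.

**Step 3: enforcing the caps.** For $t\ge1$, clip the resulting balances to $[-Q_r/2,Q_r/2]$ and add $Q_r/2$. Clip the transfers to $[-Q_s/4,Q_s/4]$. This is a feasible online policy.

By (18) and (19), each clipping changes its variable by at most $CFe^{-N}$ in expectation. The shift by $Q_r/2$ affects (16) only in the first month. The long-run average of (16) is therefore at most
$$\frac2{nQ_r}+CFe^{-N}\le\frac2{nQ_r}+Ce^{-cF^{2/3}}.\qquad∎$$

## Appendix D: Proof of Theorem 4.2

We use two known results.

- **Ding and Wirth [9, Theorem 1.6].** Place independent standard normal variables $g_v$ on $\{-m,\dots,m\}^2$, where $m\ge3$. Let $\mathcal S_m$ be the maximum of $\sum_{v\in\mathcal A}g_v/|\partial\mathcal A|$ over connected subsets $\mathcal A$ that contain the origin. Here $\partial\mathcal A$ is the edge boundary in $\mathbb Z^2$. Then $\mathbb E\mathcal S_m\ge c(\ln m)^{3/4}$.
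- **The mean central limit theorem [13].** Let $X_1,\dots,X_k$ be i.i.d. with mean $0$ and variance $1$. Then $k^{-1/2}\sum X_j$ can be coupled to a standard normal variable with expected absolute difference at most $\mathbb E|X_1|^3/\sqrt k$.

Take $\sigma=1$. By Proposition 3.1, it suffices to prove that $O^{\rm cl}\ge ce^{-CF^{2/3}}$.

Put $K_0=2\sqrt{F/\vartheta}$. Choose $m\le e^{CF^{2/3}}$ with $\mathbb E\mathcal S_m\ge K_0+2$, and let $h=Cm^2$ for a large constant $C$.

Divide the user-months into blocks of $\lceil hQ_s\rceil$ consecutive users and $\lceil hQ_r\rceil$ consecutive months. The centered usage of a block has standard deviation $\varsigma\ge h\sqrt{\vartheta F}$. Each side of a block contributes at most $2hF\le K_0\varsigma$ to the boundary terms in (3).

Consider a box of $(2m+1)^2$ blocks. Couple the standardized block sums independently to standard normal variables. The expected total error is at most $C(2m+1)^2/h\le1$. Apply (3) to the union of the blocks in a set attaining $\mathcal S_m$. The expected overage in the box is then at least
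$$\varsigma\big(\mathbb E(\mathcal S_m-K_0)^+-1\big)\ge\varsigma\ge\sqrt\vartheta .$$

The box contains at most $e^{CF^{2/3}}$ user-months. If the chain is at least as wide as the box, disjoint boxes cover at least half of all user-months in the long run, and the bound follows. Otherwise $nQ_r\le e^{CF^{2/3}}$, and the bound follows from part 1 of Proposition 3.1. ∎
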